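# Tight Communication Bounds for Linear Gradient Sparsification in High-Dimensional Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far gradients can be sparsified when a nonsmooth nonconvex function is minimized in high dimension. We study *linear protocols*, in which the server chooses the query points and every number it receives is a linear functional of the workers' gradients. Let the objective be $G$-Lipschitz with initial gap $\Delta$, and let the stochastic gradients have second moment at most $G^2$. Suppose that $\epsilon\le cG$, $G\delta\le\Delta\le G^2\delta/\epsilon$ and $d\ge (G/\epsilon)^C$, for absolute constants $c,C$. We prove that the least number of received numbers plus query points needed to find a $(\delta,\epsilon)$-stationary point is
$$\Theta\Big(\frac{d\,\Delta\sqrt G}{\delta\,\epsilon^{3/2}}\Big),$$
with no logarithmic gap. The best dense method has exponent $3$ in place of $3/2$. In this regime, a linear protocol with optimal gradient complexity can therefore send a fraction $\Theta((\epsilon/G)^{3/2})$ of each gradient, and no less. The lower bound allows arbitrary adaptive sketches. It does not cover local steps or nonlinear encodings.

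## 1 INTRODUCTION

Large networks are trained on many machines, and moving gradients between them can cost more than computing them. Sparsification reduces this cost by sending only a small part of each gradient. How small that part can be is the subject of this paper.

**System architectures.** We consider a server and $M$ workers, whose data may differ. The server announces points, the workers compute stochastic gradients there, and the network sums what they send. We count scalar sums, which is the volume of an all-reduce.

**Gradient compression.** Wangni et al. [2] keep coordinates at random, in proportion to their magnitude. Error feedback [3] saves the rest for later. The manuscript [1] combines random sparsification with AMSGrad, and asks whether compression can speed up training with such momentum methods. Its analysis is for convex losses, and its experiments include ReLU networks.

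For smooth problems, the standard lower bounds suggest a negative answer. For algorithms that stay in the span of what they have received, a variance bound on the compressor does not by itself reduce total communication [4, 5]. The savings proved in [5] come from averaging independent errors over many workers.

**Nonsmooth optimization.** ReLU losses are neither smooth nor convex, and the usual target is a Goldstein $(\delta,\epsilon)$-stationary point [6]. Cutkosky et al. [7] find one with $O(\Delta G^2\delta^{-1}\epsilon^{-3})$ stochastic gradients. They show that this is optimal in high dimension when $\Delta\lesssim G^2\delta/\epsilon$. Kornowski [8] extends the lower bound to exact gradients, for zero-respecting algorithms.

Distributed methods appear in [10, 11] and, with compression, in [12]. Randomized smoothing [9] can trade powers of $1/\epsilon$ for extra powers of $d$. Among bounds linear in $d$, the best that we know of is the dense one, $O(d\Delta G^2\delta^{-1}\epsilon^{-3})$ numbers.

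**Our contributions.**

- We prove that every linear protocol has cost $\Omega(d\Delta\sqrt G\,\delta^{-1}\epsilon^{-3/2})$ in the parameter range of the abstract (Theorem 3). This holds with exact gradients, free function values, free broadcasts and unlimited computation at the server.
- The main tool is a speed limit for learning a random matrix (Lemma 4). Advancing $n$ steps along a Krylov sequence takes $\Omega(dn)$ scalar measurements, even if each is an arbitrary, adaptively chosen linear functional of the matrix. The bounds of [17, 18] count whole matrix–vector products.
- We give a sparsified momentum method that attains the bound up to a constant and keeps the optimal number of gradients (Theorem 1). It works for every $M$, and needs only $\epsilon\le G$ and $G\delta\le\Delta$. The sampler of [2] also works, up to logarithmic factors.

Several ingredients are borrowed. Evaluating the gradient at a random point of each step comes from [6, 7], and dyadic partial sums from private counting [13]. Bounding a bias by leaked information is in the spirit of [14]. Shared random directions are used in [15]. Chains of ill-conditioned quadratics with hidden directions underlie the gradient-counting lower bounds of [19, 20].

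**Roadmap.** Section 2 fixes the model. Section 3 analyzes the method, and Section 4 constructs its sparsifiers. Section 5 proves the lower bound, and Section 6 concludes.

## 2 BACKGROUND AND NOTATIONS

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. $Z$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1 Stochastic nonsmooth optimization

Let $\partial f$ be the Clarke subdifferential. A point $w$ is *$(\delta,\epsilon)$-stationary* if the convex hull of $\bigcup_{\|z-w\|\le\delta}\partial f(z)$ contains a vector of norm at most $\epsilon$. We assume the following.

- **A1.** (Lipschitz) $f:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz.
- **A2.** (Bounded gap) $f(0)-\inf f\le\Delta$.
- **A3.** (Stochastic gradients) At a point $z$, worker $m$ obtains a vector $g^m(z)$, using fresh randomness. The average $g(z)$ over workers satisfies $\mathbb E\|g(z)\|^2\le G^2$, and $\mathbb Eg(z)=\nabla f(z)$ for almost every $z$.

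### 2.2 Linear protocols

**Definition 1.** *In a linear protocol, the server adaptively performs two kinds of actions and then outputs a point. It may use randomness.*

- *A query names a point. Each worker computes and stores its gradient there.*
- *A request names vectors $h^m_a$ and returns the single number $\sum_m\sum_a\langle h_a^m,g^m(z_a)\rangle$, where the $z_a$ are points already queried.*

*The cost is the total number of actions.*

A dense gradient takes $d$ requests. The class contains random coordinate sparsification, linear sketches, low-rank power-iteration compression, and error feedback built on these. Proposition 1 adds magnitude-proportional sampling. The class excludes local steps and nonlinear encodings such as quantization.

## 3 MOMENTUM WITH SPARSIFIED GRADIENTS

The objective will be evaluated only at perturbed points. What matters about sparsification noise is then the part that remains visible through the perturbation.

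**Definition 2.** *A $(\rho,\sigma)$-sparsifier maps $S\in\mathbb R^d$ to a random vector $\tilde S=S+\xi$ such that $\mathbb E\xi=0$ and, for independent $Z$,*
$$\mathbb E\big\|\mathbb E[\xi\mid \xi+\sigma Z]\big\|^2\le\rho^2\|S\|^2,\qquad \mathbb E\|\xi\|^2\le\rho\sigma\sqrt d\,\|S\|. \tag{1}$$

Let $N=2^J$ be minimal subject to $4\mid J$ and $N\ge(122G/\epsilon)^2$. For $0\le j\le J$, let $D_j$ be the distance from $j$ to $\{0,3J/4,J\}$. With a small absolute constant $c_0$, set
$$\gamma_j=\frac{2^{-D_j/4}}{26},\qquad a_j=\sum_{i=j+1}^J\gamma_i,\qquad \eta=\frac{c_0\delta}{GN^{3/2}},\qquad h=\frac{\delta}{2(\sqrt d+\sqrt{2\ln N})},$$
$$\rho_j=\frac{\gamma_j}2,\qquad \sigma_j=\frac{h}{\eta\,2^{3j/2}}.$$
Note that $\sum_j\gamma_j\le1$. Let $T$ be the least multiple of $N$ with $T\ge4\Delta/(\eta G^2)$.

Split $1,\dots,T$ into consecutive *blocks of level $j$*, each of length $2^j$. Blocks of level $J$ are *epochs*. For $j<J$, each block of level $j+1$ consists of a *left* block $I$ and its successor $I'$. Write $S_I=\sum_{t\in I}g_t$.

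**Algorithm 1: Sparsified dyadic momentum**

> **Initialize:** $w_1=0$.
>
> **for** $t=1$ to $T$ **do**
> 1. Let $m_t=\sum_{j<J}\sum_I a_j\tilde S_I$, where $I$ ranges over left blocks of level $j$ with $t\in I'$.
> 2. Draw $s_t$ uniformly from $[0,1]$, and set $x_t=w_t-s_t\eta m_t$.
> 3. Query $x_t+hZ_t$. Call the average gradient $g_t$; it is not transmitted.
> 4. Set $w_{t+1}=w_t-\eta m_t$.
> 5. If a left block $I$ of level $j$ ends at $t$, obtain $\tilde S_I=S_I+\xi_I$ from a $(\rho_j,\sigma_j)$-sparsifier.
>
> **Output:** the first iterate $w_t$ of a uniformly random epoch.

**Theorem 1.** *Assume **A1–A3**, $\epsilon\le G$ and $G\delta\le\Delta$. With the sparsifier of Theorem 2, Algorithm 1 is a linear protocol whose output is $(\delta,\epsilon)$-stationary with probability at least $4/5$. It makes $T=O(\Delta G^2\delta^{-1}\epsilon^{-3})$ queries and, in expectation,*
$$O\big(T+dT(\epsilon/G)^{3/2}\big)$$
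*requests.*

**Remark 1.** *With shared randomness, the workers can run the algorithm from the replies alone. The same bound therefore covers the broadcasts.*

**Lemma 1.** *For a left block $I$ of level $j$,*
$$|\mathbb E\langle S_{I'},\xi_I\rangle|\le\frac{\rho_j}{2}\big(\mathbb E\|S_I\|^2+\mathbb E\|S_{I'}\|^2\big).$$

*Proof.* Let $\mathcal H$ consist of all the $s_t$ and the history just before $S_I$ is sparsified. For $t\in I'$, put
$$Y_t=hZ_t-c_t\xi_I,\qquad c_t=\eta a_j(t-\max I-1+s_t)\in[0,\eta2^j].$$
The query at time $t$ equals $Y_t$ plus a function of $\mathcal H$ and of the earlier messages for blocks inside $I'$. By induction, $S_{I'}$ is a function of $\mathcal H$, of $Y=(Y_t)_{t\in I'}$, and of independent oracle and sparsifier seeds. Hence
$$\mathbb E\langle S_{I'},\xi_I\rangle=\mathbb E\big\langle S_{I'},\mathbb E[\xi_I\mid\mathcal H,Y]\big\rangle .$$

Given $\mathcal H$, observing $Y$ is equivalent to observing $\xi_I+\sigma'Z$, where $\sigma'=h/(\sum c_t^2)^{1/2}\ge\sigma_j$. More noise can only decrease the first quantity in (1). So the conditional mean has mean square at most $\rho_j^2\,\mathbb E\|S_I\|^2$, and Cauchy–Schwarz finishes the proof. □

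**Lemma 2.** *Let $\mathcal E_j=\sum_I\mathbb E\|S_I\|^2$, summed over all blocks of level $j$. Then $\sum_{j=0}^J\gamma_j\mathcal E_j\le4TG^2$.*

*Proof.* Let $F(x)=\mathbb Ef(x+hZ)$, so that $F(0)-\inf F\le2\Delta$. Since $s_t$ is uniform,
$$\mathbb E[F(w_{t+1})-F(w_t)]=-\eta\,\mathbb E\langle g_t,m_t\rangle .$$
Summing over $t$ gives
$$-2\Delta\le-\eta\sum_{j<J}a_j\sum_{I\text{ left, level }j}\mathbb E\langle S_{I'},S_I+\xi_I\rangle .$$
At level $j$, the terms $\mathbb E\langle S_{I'},S_I\rangle$ add up to $(\mathcal E_{j+1}-\mathcal E_j)/2$. By Lemma 1, the terms with $\xi_I$ add up to at most $\gamma_j\mathcal E_j/4$ in absolute value. Summation by parts, with $a_0+\gamma_0\le1$, yields
$$-2\Delta\le-\frac\eta4\sum_{j=0}^J\gamma_j\mathcal E_j+\frac\eta2\mathcal E_0 .$$
Now use $\mathcal E_0\le TG^2$ and the choice of $T$. □

*Proof (of Theorem 1).* By Lemma 2 and Cauchy–Schwarz,
$$\sum_{I\text{ of level }j}\mathbb E\|S_I\|\le\frac{2TG}{\sqrt{2^j\gamma_j}}. \tag{2}$$

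**Step 1. The random epoch stays close to its start.** Level $j$ moves $x_t$ from the start by $-\eta a_j2^j$ times a convex combination of partial sums of the $\tilde S_I$. By (2) and $\gamma_j\ge2^{-(J-j)/4}/26$, the terms $S_I$ contribute in expectation at most
$$\sum_j\frac{2\eta2^jNG}{\sqrt{2^j\gamma_j}}\le C\eta GN^{3/2}=Cc_0\delta .$$

The terms $\xi_I$ of one level form a martingale. By Doob's inequality, (1) and (2), their largest partial sum has mean square at most
$$4\rho_j\sigma_j\sqrt d\cdot\frac{2NG}{\sqrt{2^j\gamma_j}}\le\frac{4\delta NG}{\eta\,4^{j}} .$$
Over all levels they contribute at most $2J\sqrt{\eta\delta NG}\le C\sqrt{c_0}\,\delta$. For small $c_0$, Markov's inequality shows that with probability at least $9/10$ all $x_t$ of the epoch lie within $\delta/2$ of the output.

**Step 2. Its average gradient is small.** By Lemma 2, the random epoch satisfies $\mathbb E\|S_I\|^2\le104NG^2$. The differences $g_t-\nabla F(x_t)$ are martingale increments of mean square at most $G^2$. Thus $\bar g=N^{-1}\sum_t\nabla F(x_t)$ has $\mathbb E\|\bar g\|\le12G/\sqrt N$. With probability at least $9/10$, $\|\bar g\|\le120G/\sqrt N$.

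Gaussian concentration gives $\mathbb P(\|hZ\|>\delta/2)\le1/N$. On the event of Step 1, $\bar g$ is therefore within $2G/N$ of an average of gradients taken within distance $\delta$ of the output. Since $122G/\sqrt N\le\epsilon$, the output is $(\delta,\epsilon)$-stationary.

**Step 3. Counting requests.** By Theorem 2, each message takes at most $d+3$ requests. Levels $j\ge3J/4$ therefore take $O(dTN^{-3/4})$ in total. By Theorem 2 and (2), a level $j<3J/4$ takes at most
$$\frac{CT}{2^{j}\gamma_j^{2}}+\frac{C\sqrt d}{\gamma_j\sigma_j}\cdot\frac{TG}{\sqrt{2^j\gamma_j}}\le CT2^{-j/2}+\frac{C(d+\ln N)T\,2^j}{N^{3/2}\gamma_j^{3/2}}$$
requests in expectation. Since $\gamma_j\ge2^{-(3J/4-j)/4}/26$, the sum over $j$ is dominated by two geometric series. It is $O(T+dTN^{-3/4})$. □

## 4 STRATEGY FOR SPARSIFICATION

Each worker holds its own summand of $S_I$. The sparsifier must act on the total, using requests only.

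### 4.1 Formulation

Let $u_1,u_2,\dots$ be independent standard Gaussian vectors.

1. Request three independent Gaussian projections of $S$, and let $R$ be the norm of the three replies.
2. Put $k=\lceil4/\rho^2+3\sqrt d\,R/(\rho\sigma)\rceil$.
3. If $k\ge d$, request all of $S$. Otherwise request $\langle u_l,S\rangle$ for $l\le k$, and set $\tilde S=\frac1k\sum_{l\le k}\langle u_l,S\rangle u_l$.

**Theorem 2.** *For $\rho\le1$, this is a $(\rho,\sigma)$-sparsifier. It makes at most $d+3$ requests, and $O(\rho^{-2}+\sqrt d\,\|S\|/(\rho\sigma))$ in expectation.*

*Proof.* Assume $S\ne0$. The variable $R^2/\|S\|^2$ is chi-squared with three degrees of freedom. So $\mathbb ER\le\sqrt3\|S\|$ and $\mathbb ER^{-2}=\|S\|^{-2}$, and the first of these gives the count.

Given $k<d$, the estimate is unbiased with variance $(d+1)\|S\|^2/k$. Averaging over $R$ gives the second part of (1).

For the first part, also reveal $k$ and $\chi=\sum_l\langle u_l,S\rangle^2/\|S\|^2$, which can only increase the left side. Given these, $\xi$ equals $(\chi/k-1)S$ plus a centered Gaussian vector on $S^\perp$ with variance $v=\chi\|S\|^2/k^2$ in each direction. Given $k$, the conditional mean therefore has mean square at most
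$$\frac{2\|S\|^2}k+d\,\mathbb E\frac{v^2}{v+\sigma^2}\le\frac{2\|S\|^2}k+\frac{3d\|S\|^4}{k^2\sigma^2}\le\frac{\rho^2\|S\|^2}2+\frac{\rho^2\|S\|^4}{3R^2}.$$
Average over $R$. □

### 4.2 Implementation in the standard basis

The sampler of [2] keeps coordinate $i$ with probability $p_i=\min\{1,|S_i|/\theta\}$ and divides it by $p_i$. Applying it to $S_i/u_i^{1/4}$, for a diagonal preconditioner $\sqrt u$, gives probabilities of the form proposed in [1].

**Proposition 1.** *For $\rho\le1$ and $\theta=\rho\sigma/2$, this sampler is a $(\rho,\sigma)$-sparsifier. Outside a failure event of probability $\pi$, it can be carried out with $O((1+\log d\sum_ip_i)\log(d/\pi))$ requests in expectation.*

*Proof.* The variance is at most $\theta\|S\|_1$, which gives the second part of (1).

The coordinates are independent. If $p_i<1$, then $\xi_i=\pm\theta(B-p_i)$ for a Bernoulli variable $B$. Let $\varphi_0,\varphi_1$ be the densities of $\xi_i+\sigma Z_i$ given $B=0,1$. The conditional mean of $\xi_i$ has mean square
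$$\theta^2p_i^2(1-p_i)^2\int\frac{(\varphi_1-\varphi_0)^2}{p_i\varphi_1+(1-p_i)\varphi_0}\le S_i^2\big(e^{\theta^2/\sigma^2}-1\big)\le\rho^2S_i^2 .$$

For the implementation we use precision sampling [16]. Draw uniform $U_i\in[0,1]$, and keep $i$ when $z_i=S_i/U_i$ has $|z_i|\ge\theta$. Search a binary tree over the coordinates. At each visited node, estimate the norm of the corresponding part of $z$ within a factor $2$, using $O(\log(d/\pi))$ Gaussian requests. Descend if the estimate is at least $\theta/2$, and read visited leaves exactly.

If all estimates are accurate, every kept coordinate is found, and every expanded node has norm at least $\theta/4$. At each depth there are at most $16\sum_i\min\{1,z_i^2/\theta^2\}$ such nodes. This sum has mean at most $32\sum_ip_i$. □

Since $\sum_ip_i\le\min\{d,2\sqrt d\|S\|/(\rho\sigma)\}$, Step 3 above applies to this sampler with an extra factor $O(\log^2(dT))$.

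## 5 LOWER BOUND FOR LINEAR PROTOCOLS

**Theorem 3.** *There are absolute constants $c,C$ such that the following holds whenever*
$$\epsilon\le cG,\qquad G\delta\le\Delta\le G^2\delta/\epsilon,\qquad d\ge(G/\epsilon)^C .$$
*For every linear protocol of cost at most $c\,d\Delta\sqrt G\,\delta^{-1}\epsilon^{-3/2}$, some $f$ satisfying **A1–A2** makes its output $(\delta,\epsilon)$-stationary with probability less than $1/2$. This holds even if all workers have exact gradients of $f$ and each query also reveals the function value.*

**Corollary 1.** *In this range, under **A1–A3**, the least cost of a linear protocol that succeeds with probability $2/3$ is $\Theta(d\Delta\sqrt G\,\delta^{-1}\epsilon^{-3/2})$. Among such protocols with $\Theta(\Delta G^2\delta^{-1}\epsilon^{-3})$ queries, the least number of requests per query is $\Theta(d(\epsilon/G)^{3/2})$.*

The corollary follows from Theorems 1 and 3, by stopping Algorithm 1 at ten times its expected cost.

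Symbols in this section are local to it. Let $n$ exceed a large absolute constant, and put $L=201n$ and $\mu=L^{-2}$. Let $d\ge n^{C_0}$, where $C_0$ is a large absolute constant. We write $\mathrm{poly}$ for quantities bounded by $n^C$, with $C$ independent of $C_0$, and $\iota$ for quantities bounded by $\mathrm{poly}\cdot d^{-1/4}$.

### 5.1 Measuring a random matrix

Let $W$ be a centered isotropic Gaussian symmetric $d\times d$ matrix, with variance $2/d$ in each direction of unit Frobenius norm. Besides the Gaussian Poincaré and concentration inequalities, we use two published facts.

- **F1.** $\mathbb P(\|W\|\ge2+u)\le2e^{-du^2/4}$ for all $u>0$ [21].
- **F2.** The expected spectral distribution of $W$ is within Kolmogorov distance $Cd^{-1/2}$ of the semicircle law $\nu$ on $[-2,2]$ [22, Theorem 8.2].

Define $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$. These Chebyshev polynomials are orthonormal in $L^2(\nu)$. Differentiating $\sum_kt^kU_k(W)=(1-tW+t^2)^{-1}$ in a direction $H$ gives
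$$\partial_HU_{k+1}(W)=\sum_{i=0}^kU_i(W)\,H\,U_{k-i}(W). \tag{3}$$

For $k\le L$, let $X_k$ be $U_k$ applied to $W$ with its eigenvalues clipped to $[-2-\mu/2,\,2+\mu/2]$. On this interval $|U_k|\le e(L+1)$ and $|U_k'|\le\mathrm{poly}$. So $\|X_k\|\le\mathrm{poly}$, and $X_k$ is a $\mathrm{poly}$-Lipschitz function of $W$ in Frobenius norm. On the event $\mathcal G=\{\|W\|<2+\mu/2\}$ we have $X_k=U_k(W)$. By **F1**, $\mathbb P(\mathcal G^c)\le1/d$.

A *measurement process* starts from a $\sigma$-field $\mathcal F_0$ independent of $W$. At step $s$ it chooses a symmetric $\mathcal F_{s-1}$-measurable matrix $H_s$, and obtains $\mathcal F_s$ by observing $\langle H_s,W\rangle$. By Gram–Schmidt, replacing redundant measurements by new ones, we take the $H_s$ to be orthonormal. Given $\mathcal F_s$, the component of $W$ orthogonal to $H_1,\dots,H_s$ keeps its Gaussian law.

For an $\mathcal F_0$-measurable unit vector $b$, define
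$$u_k(s)=\mathbb E[X_kb\mid\mathcal F_s],\qquad q_k(s)=\mathbb E\|u_k(s)\|^2,\qquad \Sigma_s=\frac2d\sum_{r\le s}H_r^2 .$$
Thus $q_k$ measures how much of the $k$-th Krylov vector is known. The squares of a full orthonormal basis of symmetric matrices sum to $\frac{d+1}2I$. Hence
$$\Sigma_t\preceq(1+1/d)I,\qquad \operatorname{tr}(\Sigma_t-\Sigma_{t'})=2(t-t')/d. \tag{4}$$

The next lemma says that, up to a negligible error, the only way to learn $X_{k+1}b$ is to measure $W$ along the current estimate of $X_kb$.

**Lemma 3.** *For $0\le k<L$ and $t'\le t\le2dL^6$,*
$$q_{k+1}(t)-q_{k+1}(t')\le\mathbb E\big[u_k(t)^\top(\Sigma_t-\Sigma_{t'})\,u_k(t)\big]+\iota .$$

*Proof.* Given $\mathcal F_{s-1}$, the new observation is a single $N(0,2/d)$ variable. For a Lipschitz vector-valued function $\Phi(W)$, the one-dimensional Poincaré inequality gives
$$\mathbb E\big\|\mathbb E[\Phi\mid\mathcal F_s]-\mathbb E[\Phi\mid\mathcal F_{s-1}]\big\|^2\le\frac2d\,\mathbb E\big\|\mathbb E[\partial_{H_s}\Phi\mid\mathcal F_s]\big\|^2. \tag{5}$$

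Put $\bar X_i(s)=\mathbb E[X_i\mid\mathcal F_s]$. By (5), each increment of this martingale has mean square Frobenius norm at most $\mathrm{poly}/d$. By rotation invariance, $\bar X_i(0)$ is a multiple of the identity. For $i\ge1$ the multiple is at most $\mathrm{poly}/\sqrt d$ in absolute value, by **F2** and $\int U_i\,d\nu=0$. Therefore
$$q_i(0)\le\mathrm{poly}/d,\qquad \mathbb E\|\bar X_i(s)\|_F^2\le\mathrm{poly}\qquad(1\le i\le L,\ s\le2dL^6). \tag{6}$$

By (3),
$$\mathbb E[\partial_{H_s}X_{k+1}b\mid\mathcal F_s]=H_su_k(s)+e_s,$$
where $e_s$ is a sum of at most $2L+1$ terms of the following three kinds.

*(a) The correction from $\mathcal G^c$.* Its mean square is at most $\mathrm{poly}/d$.

*(b) The terms $\mathbb E[X_iH_s(X_{k-i}b-u_{k-i}(s))\mid\mathcal F_s]$, for $i\ge1$.* By the conditional Poincaré inequality, the conditional covariance of $X_{k-i}b$ is at most $(\mathrm{poly}/d)I$. Since $\|H_s\|_F=1$, each such term has squared norm at most $\mathrm{poly}/d$.

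*(c) The terms $\bar X_i(s)H_su_{k-i}(s)$, for $i\ge1$.* Divide time into groups of $\lceil\sqrt d\rceil$ steps. Replace $\bar X_i(s)$ and $u_{k-i}(s)$ by their values $\bar X$ and $u$ at the start of the group. By the bound on increments, this changes each term by at most $\mathrm{poly}/\sqrt d$ in mean square. Within a group, Bessel's inequality gives
$$\sum_s\|\bar XH_su\|^2=\sum_{\text{rows }a\text{ of }\bar X}\ \sum_s\langle H_s,au^\top\rangle^2\le\|\bar X\|_F^2\,\|u\|^2 .$$
By (6), the right side has mean at most $\mathrm{poly}$. There are at most $\mathrm{poly}\cdot\sqrt d$ groups.

Altogether, $\frac2d\sum_{s\le t}\mathbb E\|e_s\|^2\le\mathrm{poly}/\sqrt d$. Also $\frac2d\sum_{s\le t}\|H_su_k(s)\|^2\le\mathrm{poly}$. Summing (5) with $\Phi=X_{k+1}b$ and applying Cauchy–Schwarz,
$$q_{k+1}(t)-q_{k+1}(t')\le\frac2d\sum_{t'<s\le t}\mathbb E\|H_su_k(s)\|^2+\iota .$$
Finally, $u_k$ is a martingale and $H_s$ is $\mathcal F_s$-measurable. So $\mathbb E\|H_su_k(s)\|^2\le\mathbb E\|H_su_k(t)\|^2$. □

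Iterating Lemma 3 directly would amplify the error $\iota$ exponentially. We avoid this by using the first part of (4): a direction that has been measured cannot be measured again.

**Lemma 4 (Speed limit).** *Let $b$ be uniform on the unit sphere. Suppose a process makes $t_0\le dL^6$ measurements independently of $b$, followed by $2dn$ measurements that may depend on $b$. Then, for $200n\le k\le L$,*
$$q_k(t_0+2dn)\le300\,n^{-65}.$$

*Proof.* Consider a window $(t',t]$ of at most $d/16$ steps. Put $B=\Sigma_t-\Sigma_{t'}$ and $F_k=q_k(t)-q_k(t')\ge0$. By (4), $\|B\|\le1/8$ and $B\preceq(1+1/d)I-\Sigma_{t'}$. Writing $u'=u_k(t')$,
$$u_k(t)^\top Bu_k(t)\le2\,u'^\top\big((1+1/d)I-\Sigma_{t'}\big)u'+\tfrac14\|u_k(t)-u'\|^2 .$$
Lemma 3 on $(0,t']$, together with (6), gives $\mathbb E[u'^\top\Sigma_{t'}u']\ge q_{k+1}(t')-\iota$. Lemma 3 on $(t',t]$ then gives
$$F_{k+1}\le2\big(q_k(t')-q_{k+1}(t')\big)+\tfrac14F_k+\iota. \tag{7}$$

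Let $\gamma=(\ln n)/n$, $\lambda=1+\gamma$ and $\Psi=\sum_{k=1}^L\lambda^kq_k$. Since $\lambda^L\le n^{201}$, we can choose $C_0$ so that $2L\lambda^L\iota\le1$. Multiply (7) by $\lambda^{k+1}$ and sum over $0\le k<L$. We have $F_0=0$ and $q_0=1$, and hence
$$\sum_{k<L}\lambda^{k+1}(q_k-q_{k+1})\le\lambda+\gamma\Psi .$$
As $\lambda\le2$, it follows that
$$\Psi(t)\le(1+4\gamma)\Psi(t')+9 .$$

At time $t_0$, the vector $b$ is independent of $\bar X_k(t_0)$. By (6), $q_k(t_0)=\mathbb E\|\bar X_k(t_0)\|_F^2/d\le\mathrm{poly}/d$ for $k\ge1$, so $\Psi(t_0)\le1$. At most $33n$ windows remain. At the end, therefore,
$$\Psi\le300n\,e^{132\gamma n}=300\,n^{133}.$$
For $k\ge200n$ we have $\lambda^k\ge n^{198}$, which proves the claim. □

### 5.2 The hard function

We take $\delta=1$ and build a function of $w=(x,y)\in\mathbb R^d\times\mathbb R^d$. It has $K$ stages, where $2\le K\le L^4$. Stage $j$ has a hidden flag. Raising the flag drags $x$ along a direction that is expensive to compute, and reaching that direction releases the next flag.

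Independently, draw $W$, uniform unit vectors $b_1,\dots,b_K$, and a uniform orthonormal system $e_1,\dots,e_K$. Put $\rho=e^{-1/L}$ and
$$A=(\rho+\rho^{-1})I-W,\qquad p_j=\frac1{\sqrt n}\sum_{k<n}U_k(W)b_j,\qquad r_j=\frac1{\sqrt n}\sum_{k=200n}^{L-1}U_k(W)b_j .$$
On $\mathcal G$ we have $\frac\mu2I\preceq A\preceq5I$. Let $v_j=\mu A^{-1}p_j$, and let $P,V$ have columns $p_j,v_j$.

In the basis $(U_k)$, multiplication by $x$ is the adjacency operator of the half-line. Its Green function is
$$\int\frac{U_k(x)U_l(x)}{\rho+\rho^{-1}-x}\,d\nu(x)=\frac{\rho^{|k-l|}-\rho^{k+l+2}}{\rho^{-1}-\rho}. \tag{8}$$
Let $\gamma_0$ be $\mu/n$ times the sum of (8) over $k,l<n$. Let $\gamma_1$ be the same quantity over $200n\le k<L$ and $l<n$. In the latter range (8) is at least $(l+1)/9$, so $\gamma_1\ge10^{-6}$.

Call the instance *good* if $\mathcal G$ holds and, for all $i,j$, up to additive error $L^{-10}$,
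$$\langle p_i,p_j\rangle=1_{i=j},\qquad\|r_j\|^2=1,\qquad\langle p_i,v_j\rangle=\gamma_01_{i=j},\qquad\langle r_i,v_j\rangle=\gamma_11_{i=j}.$$
On $\mathcal G$, each left side equals $b_i^\top\varphi(W)b_j$ for a clipped function $\varphi$ whose size and Lipschitz constant are at most $\mathrm{poly}$. Such a form has variance at most $\mathrm{poly}/d$. By **F2**, its mean is within $\mathrm{poly}/\sqrt d$ of $1_{i=j}\int\varphi\,d\nu$. By Chebyshev's inequality, the instance is good with probability at least $0.99$. In that case $\|P\|\le2$, $\|V\|\le4$ and $\|r_j\|\le2$.

Let $D=10^9$, $\beta=L^{-5}$ and $R=L^5$. Fix the following continuously differentiable functions of one variable, all with derivatives in $[0,1]$.

- $\theta$ vanishes on $(-\infty,1]$, is constant on $[D,\infty)$, and has $\theta(D-2)\ge D-4$.
- $\phi$ equals $0$ on $(-\infty,2]$ and $1$ on $[4,\infty)$.
- $\omega(0)=0$, with $\omega'=1$ on $[-\beta,\beta]$ and $\omega'=0$ outside $[-2\beta,2\beta]$.
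- $\psi(0)=0$, with $\psi'=1-\omega'$ on $(-\infty,D]$ and $\psi'=0$ on $[D+1,\infty)$.

The flags are $s_j=\langle e_j,y\rangle$, and $\vartheta=(\theta(s_j))_{j\le K}$. Define
$$Q=x^\top Ax-2\mu\langle P\vartheta,x\rangle+\mu\gamma_0\|\vartheta\|^2,$$
$$f_0(x,y)=\sqrt{1+Q}-700\mu\sum_{j=1}^K\big[\psi(s_j)+\phi(\langle r_{j-1},x\rangle)\,\omega(s_j)\big],$$
where the factor $\phi$ is read as $1$ for $j=1$.

**Lemma 5.** *For a good instance, $f_0$ is $G_0$-Lipschitz for an absolute constant $G_0\ge1$. The function*
$$f(w)=\max\{f_0(w),\ 2G_0(\|w\|-R)\}$$
*is $2G_0$-Lipschitz, has $f(0)-\inf f\le1+C\mu K$, and equals its second branch for $\|w\|\ge3R$. Every $(1,\mu/8)$-stationary point of $f$ has $\|w\|\le3R+1$ and $s_K\ge D-1$.*

*Proof.* **Step 1. Gradients.** Put $\xi=x-V\vartheta$, $\|\xi\|_A^2=\xi^\top A\xi$ and $\Xi=\gamma_0I-P^\top V$. Then
$$Q=\|\xi\|_A^2+\mu\,\vartheta^\top\Xi\vartheta .$$
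Since $\|\Xi\|\le L^{-6}$ and $\|\vartheta\|\le DL^2$, we have $|Q-\|\xi\|_A^2|\le1/2$ and $\|\Xi\vartheta\|\le1$. With $\kappa=(1+Q)^{-1/2}$, it follows that $\kappa\le\sqrt2$, that $\kappa\|\xi\|_A\le1$, and that
$$\nabla_x\sqrt{1+Q}=\kappa A\xi,\qquad\nabla_\vartheta\sqrt{1+Q}=\kappa\mu(\Xi\vartheta-P^\top\xi). \tag{9}$$
These have norms at most $\sqrt5$ and $1$.

The remaining part of $f_0$ has a $y$-gradient of norm $O(\mu\sqrt K)=O(1)$. Its $x$-gradient has norm $O(\mu K\beta)\le\mu$. This proves the Lipschitz bounds. The gap bound follows from $f_0(0)=1$ and $\psi\le D+1$. The claim for $\|w\|\ge3R$ follows from $f_0(w)\le1+G_0\|w\|$.

**Step 2. Removing the second branch.** At every point,
$$\langle\nabla f_0(w),w\rangle\ge-CL^2 .$$
Indeed, $\kappa\langle A\xi,x\rangle\ge-\|V\vartheta\|_A$. The derivatives $\theta',\phi',\omega'$ vanish outside bounded intervals, and $\psi'(s)s\le D+1$.

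Let $w$ be $(1,\mu/8)$-stationary. Then $\|w\|\le3R+1$, since otherwise its unit ball lies in the second branch. Write the short vector as $(1-\tau)g_0+\tau g_1$, where $g_0$ and $g_1$ average gradients of the first and second branch over the ball.

If $\tau>0$, the second branch is active somewhere in the ball. Since $f_0\ge-CL^2$, this forces $\|w\|\ge R/2-1$. With $\hat w=w/\|w\|$, we then have $\langle g_1,\hat w\rangle\ge G_0$ and $\langle g_0,\hat w\rangle\ge-\mu/8$. Hence $\tau G_0\le\mu/4$. In all cases $\|g_0\|\le\mu$.

**Step 3. The point $x$ follows the flags.** Denote by $\operatorname{avg}$ the average that defines $g_0$. Put $\bar\kappa=\operatorname{avg}\kappa$ and $\bar\xi=\operatorname{avg}(\kappa\xi)/\bar\kappa$. By (9), $\bar\kappa\|A\bar\xi\|\le2\mu$. Therefore
$$\bar\kappa\|\bar\xi\|\le4,\qquad\bar\kappa\|\bar\xi\|_A\le\sqrt{8\mu}\le1/2 .$$
The map $w\mapsto\xi$ is $5$-Lipschitz, so $\|\xi-\bar\xi\|\le10$ on the ball. There $1/\kappa\le24+\|\bar\xi\|_A$. Multiplying by $\kappa$ and averaging gives $\bar\kappa\ge1/48$. Thus $\|\xi\|\le202$ on the ball, and by (9),
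$$|\partial_{s_j}\sqrt{1+Q}|\le600\mu .$$

**Step 4. All flags are raised.** Suppose that the factor $\phi$ in term $j$ equals $1$ on the whole ball, as it does for $j=1$. If $s_j<D-1$ at the center, then $\psi'(s_j)+\omega'(s_j)=1$ on the ball. This gives $\partial_{s_j}f_0\le-100\mu$ there, contradicting $\|g_0\|\le\mu$.

So $s_j\ge D-1$ at the center, and $\theta(s_j)\ge D-4$ on the ball. On the ball, then,
$$\langle r_j,x\rangle=\langle r_j,V\vartheta\rangle+\langle r_j,\xi\rangle\ge\gamma_1(D-4)-1-404\ge4 .$$
Hence the factor $\phi$ in term $j+1$ equals $1$ on the ball. Induction gives $s_K\ge D-1$. □

### 5.3 Proof of Theorem 3

At a tie between the two branches, let the oracle return $\nabla f_0$, which is a Clarke subgradient. Fix the randomness of a protocol of cost at most $(K-1)dn$. Divide its actions into stages of $dn$ actions each.

**Step 1. A truncated run.** In stage $j$, answer new queries using the function $f^{(j)}$ obtained by replacing $s_{j+1},\dots,s_K$ with $0$. Use the second branch whenever $\|w\|>3R$. If $1+Q\le0$, which cannot happen for a good instance, answer with zeros.

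The function $f^{(j)}$ depends only on $W$, $e_1,\dots,e_j$, $p_1,\dots,p_j$ and $r_1,\dots,r_{j-1}$. For a good instance, $f$ agrees with the function used in this run near a query whenever $\|w\|>3R$, or
$$|\langle e_i,y\rangle|<\beta\quad(i>j)\qquad\text{and}\qquad\langle r_i,x\rangle<2\quad(i\ge j). \tag{10}$$

**Step 2. The truncated run is a measurement process.** Before stage $j$, compute $p_j$ from $b_j$ with at most $n$ matrix–vector products, that is, $dn$ measurements. After the stage, compute $r_j$ with at most $dL$ measurements.

At a query, measure $x^\top Wx$. This determines the value of $f^{(j)}$. It also shows that the gradient is a known vector plus a known multiple of $(Wx,0)$. Consequently, every request is answered by one linear measurement of $W$.

Fewer than $dL^6$ measurements are made before $b_j$ is first used. At most $2dn$ are made from then until the end of stage $j$.

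**Step 3. Condition (10) holds.** Consider a query of stage $j$ with $\|w\|\le3R+1$. It is a function of $W$, $b_1,\dots,b_j$ and $e_1,\dots,e_j$. Given these, for $i>j$, the vectors $b_i$ and $e_i$ are uniform on spheres of dimension at least $d/2$. So each condition in (10) with $i>j$ fails on $\mathcal G$ with probability at most $2e^{-d/\mathrm{poly}}$.

It remains to control $\langle r_j,x\rangle$. Let $r=n^{-1/2}\sum_{k=200n}^{L-1}X_kb_j$, which equals $r_j$ on $\mathcal G$. Let $\mathcal F$ be the information at the end of stage $j$, before $r_j$ is computed. Lemma 4 gives
$$\mathbb E\big\|\mathbb E[r\mid\mathcal F]\big\|^2\le300\,n^{-64}.$$
Except with probability $O(n^{-54})$, this conditional mean has norm at most $1/(3R+1)$.

Every query of the stage is $\mathcal F$-measurable. Given $\mathcal F$, the quantity $\langle r,x\rangle$ is a $\mathrm{poly}$-Lipschitz function of a Gaussian matrix with variance at most $2/d$ in each direction. It exceeds its conditional mean by $1$ or more with probability at most $e^{-d/\mathrm{poly}}$.

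Take a union bound over the $K\le L^4$ stages and the $d\cdot\mathrm{poly}$ conditions. With probability at least $0.98$, the instance is good and all queries of norm at most $3R$ satisfy (10). The true run then coincides with the truncated run.

The output of the truncated run is a function of $W$, $b_1,\dots,b_{K-1}$ and $e_1,\dots,e_{K-1}$. By the same argument, with probability at least $0.99$ it has either $\|w\|>3R+1$ or $|s_K|<\beta$. By Lemma 5 it is then not $(1,\mu/8)$-stationary. Averaging over the protocol's randomness, some good instance has success probability less than $1/2$.

**Step 4. Scaling.** Use the function $\frac{G\delta}{2G_0}f(w/\delta)$, which is $G$-Lipschitz. Choose $n$ as large as possible subject to $G\mu/(16G_0)\ge\epsilon$, so that $n=\Theta(\sqrt{G/\epsilon})$. Choose
$$K=\min\big\{L^4,\ \lfloor c\Delta L^2/(G\delta)\rfloor\big\}.$$
Since $\Delta\ge G\delta$, the gap is at most $\Delta$. Since $\Delta\le G^2\delta/\epsilon$, we have $K=\Theta(\Delta/(\delta\epsilon))$. Hence
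$$(K-1)dn=\Theta\big(d\Delta\sqrt G\,\delta^{-1}\epsilon^{-3/2}\big).$$
The construction uses $2d$ variables, which changes only the constants. An odd dimension is handled by an unused coordinate. □

## 6 CONCLUSION

For linear protocols in high dimension, sparsification lowers the exponent of $1/\epsilon$ in the communication cost from $3$ to $3/2$, and no further. The saving requires neither extra gradients nor many workers. Delays do not change these counts, since Algorithm 1 can wait for late workers. We make no claim about wall-clock time.

Three questions remain open here. The exponent $C$ in the dimension requirement of Theorem 3 is large, and we have not tried to optimize it. The lower bound needs $\Delta\le G^2\delta/\epsilon$. Finally, its proof relies on the Gaussian posterior left by linear measurements, so it does not apply to local steps or to arbitrary messages of a given bit length.
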